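# A DIRECT PROOF OF THE EPIGRAPH CHARACTERIZATION OF FARKAS RULES AND LAGRANGIAN DUALITIES IN INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a program with arbitrarily many inequality constraints, proper data, and an objective that is finite at some feasible point, Fang, Li and Ng showed that the stable Farkas rule and the strong stable Lagrangian duality are both equivalent to an identity between epigraphs of conjugate functions. We prove this theorem and its unperturbed version together, directly from the definitions, by recognizing each condition as the same statement about half-lines in $\mathbb R$. No theorem of convex analysis is used. For convex constraints, we also pass from linear objectives to convex objectives that are finite and continuous at a feasible point, by one separation argument. The same proofs apply to conic programs.

**Key words.** inequality system, Farkas lemma, strong Lagrangian duality, conjugate function, conic programming

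**AMS Subject Classifications.** Primary, 90C34, 90C25; Secondary, 90C46

**1. Introduction.** Let $X$ be a real locally convex space, let $C\subseteq X$, and let $f,f_t:X\to\mathbb R\cup\{+\infty\}$ be proper functions, where $t$ runs through an arbitrary set $T$. This paper concerns the problem

$$
(P_f)\qquad
\begin{aligned}&\text{Minimize}&&f(x),\\&\text{s. t.}&&x\in C,\quad f_t(x)\le0,\ t\in T.\end{aligned}
\tag{1.1}
$$

Its feasible set is denoted by $A$, and our standing assumption is

$$\operatorname{dom}f\cap A\neq\emptyset.\tag{1.2}$$

Two questions about (1.1) are classical. The Farkas question asks whether each lower bound for $f$ on $A$ can be certified by finitely many nonnegative multipliers. The duality question asks whether the Lagrangian dual attains the primal value. Under convexity and closedness assumptions, answers in terms of epigraphs of conjugates were given in [3, 8] for (1.1), and in [1, 9] for conic programs.

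Fang, Li and Ng [7] removed the closedness assumptions. Their main result [7, Theorems 4.5 and 5.2] says that either question has a positive answer for all linear perturbations of $f$ exactly when a condition called the conical $(WEHP)_f$ holds. The version for $f$ alone is [7, Theorems 4.4 and 5.1]. They also remark that most of their arguments do not need convexity.

The proof in [7] first treats the unperturbed Farkas rule. It reaches the stable rule by the method of [7, Theorem 4.3], which translates epigraphs and their vertical sections and invokes, for a linear summand, the theorem on the conjugate of a sum ([11, Theorem 2.8.7] with [2, Proposition 2.2]). A further argument, using weak duality, links the Farkas rule to strong duality. Our proof has a single step: at a fixed perturbation, every condition says that a certain half-line is the union of a certain family of half-lines. It needs neither the sum theorem, nor the translation of epigraphs, nor weak duality.

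The closest later work is the following. Dinh, Goberna, López and Volle [5, Definition 5.2] record without proof that stable strong duality amounts to an epigraph identity. In [5, Theorem 3.1] they test strong duality, when the primal value is finite, by one epigraph membership, and in [4] they study duality for families of functions without convexity. The membership criterion (2.1) below is standard, and Dinh and Long use its vector form [6, formula (7)] in their work on stable Farkas lemmas. Thus specialists know that the theorem is formal in nature, and we claim no new theorem or principle. Our contribution is a complete proof that is shorter and uses less than that of [7]. Relative to the remark in [5], it is an explicit verification, covering the Farkas rule and the infinite values, and not a conceptually different argument.

Sections 2 and 3 give the notation and the regularity conditions. The main theorem is proved in Section 4. Section 5 treats varying objectives and Section 6 treats conic programs; neither is needed for the main theorem.

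**2. Notations and preliminary results.** Let $X^*$ be the topological dual of $X$. The indicator $\delta_Z$ of a set $Z$ equals $0$ on $Z$ and $+\infty$ elsewhere. A function $h:X\to\mathbb R\cup\{+\infty\}$ is proper if $\operatorname{dom}h:=\{x:h(x)<+\infty\}$ is nonempty. We put

$$h^*(p):=\sup_{x\in X}\{\langle p,x\rangle-h(x)\},\qquad \operatorname{epi}h^*:=\{(p,r)\in X^*\times\mathbb R:h^*(p)\le r\}.$$

For $p,q\in X^*$ and $\alpha\in\mathbb R$, these definitions say that

$$(p,-\alpha)\in\operatorname{epi}h^*\iff h^*(p)\le-\alpha\iff h-p\ge\alpha\ \text{ on }X,\tag{2.1}$$

$$(h-p)^*(q)=h^*(p+q).\tag{2.2}$$

The only other ingredient of the main proof is a fact about the real line.

LEMMA 2.1. *Let $a\in\mathbb R\cup\{+\infty\}$ and let $(a_\lambda)$ be a nonempty family of extended real numbers. Then $a=\min_\lambda a_\lambda$, with the minimum attained, if and only if*

$$a\le r\iff[\,a_\lambda\le r\text{ for some }\lambda\,]\qquad\text{for each }r\in\mathbb R.\tag{2.3}$$

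*Proof.* The least member of a family is at most $r$ exactly when some member is. Conversely, assume (2.3). No $a_\lambda$ is less than $a$, since a real $r$ strictly between them would violate (2.3). Some $a_\lambda$ is at most $a$: take $r=a$ if $a$ is finite, and any $\lambda$ if $a=+\infty$. $\square$

**3. Regularity conditions.** We use the terminology of [7]. Let $\Lambda:=\mathbb R_+^{(T)}$ be the set of nonnegative families $\lambda=(\lambda_t)_{t\in T}$ with finite support. With the convention $0\cdot(+\infty)=0$, write

$$F:=f+\delta_A,\qquad F_\lambda:=f+\delta_C+\sum_{t\in T}\lambda_tf_t\quad(\lambda\in\Lambda).\tag{3.1}$$

Let $K$ be the convex cone generated by $\operatorname{epi}\delta_C^*$ and the sets $\operatorname{epi}f_t^*$, $t\in T$.

DEFINITION 3.1. *The constraint system has the conical $(WEHP)_f$ if*

$$\operatorname{epi}F^*=\bigcup_{\lambda\in\Lambda}\operatorname{epi}F_\lambda^*,\tag{3.2}$$

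*and it has the conical $(EHP)_f$ if $\operatorname{epi}F^*=\operatorname{epi}f^*+K$.*

DEFINITION 3.2. (a) *The Farkas rule holds for $f$ if, for each $\alpha\in\mathbb R$,*

$$[\,f\ge\alpha\text{ on }A\,]\iff\Big[\,f+\sum_{t\in T}\lambda_tf_t\ge\alpha\text{ on }C\text{ for some }\lambda\in\Lambda\,\Big].\tag{3.3}$$

(b) *The strong Lagrangian duality holds for $f$ if*

$$\inf_Af=\max_{\lambda\in\Lambda}\ \inf_C\Big(f+\sum_{t\in T}\lambda_tf_t\Big),\tag{3.4}$$

*with the maximum attained. The common value may be $-\infty$.*

(c) *The stable Farkas rule (resp. the strong stable Lagrangian duality) holds for $f$ if (a) (resp. (b)) holds for $f-p$ for every $p\in X^*$.*

**4. Extended Farkas lemmas and strong Lagrangian dualities.** The following is the main theorem. The case $p=0$ gives [7, Theorems 4.4 and 5.1], and quantifying over $p$ gives [7, Theorems 4.5 and 5.2]. Conditions (4.15) and (4.17) of [7] are statement (iii) written elementwise.

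THEOREM 4.1. *Assume (1.2). For each $p\in X^*$, the following are equivalent:*

(i) *The Farkas rule holds for $f-p$.*

(ii) *The strong Lagrangian duality holds for $f-p$.*

(iii) $\operatorname{epi}F^*\cap(\{p\}\times\mathbb R)=\bigcup_{\lambda\in\Lambda}\operatorname{epi}F_\lambda^*\cap(\{p\}\times\mathbb R)$.

(iv) $\operatorname{epi}(F-p)^*\cap(\{0\}\times\mathbb R)=\bigcup_{\lambda\in\Lambda}\operatorname{epi}(F_\lambda-p)^*\cap(\{0\}\times\mathbb R)$.

*Consequently, the stable Farkas rule, the strong stable Lagrangian duality and the conical $(WEHP)_f$ are equivalent.*

*Proof.* Each of (i)–(iv) is equivalent to

$$F^*(p)\le r\iff[\,F_\lambda^*(p)\le r\text{ for some }\lambda\in\Lambda\,]\qquad\text{for each }r\in\mathbb R.\tag{4.1}$$

For (iii) and (iv) this is the definition of an epigraph, since $(h-p)^*(0)=h^*(p)$. For (i) it is (2.1) with $\alpha=-r$. After a change of sign, (ii) reads

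$$F^*(p)=\min_{\lambda\in\Lambda}F_\lambda^*(p).$$

This is equivalent to (4.1) by Lemma 2.1, because $0\in\Lambda$ and $F^*(p)>-\infty$ by (1.2). Finally, (iii) holds for every $p$ exactly when (3.2) holds. $\square$

Assumption (1.2) was used only for (ii), where it cannot be omitted.

EXAMPLE 4.1. Take $X=C=\mathbb R$, $f=\delta_{[0,+\infty)}$ and the single constraint $x+1\le0$. Then $F^*\equiv-\infty$. For $\lambda\ge0$, the value $F_\lambda^*(p)$ is $-\lambda$ if $p\le\lambda$ and $+\infty$ otherwise. Hence both sides of (3.2) equal $\mathbb R^2$, but no multiplier attains the primal value $+\infty$.

The companion characterization of the conical $(EHP)_f$ [7, Theorem 4.3 and Corollary 4.6] is obtained in the same way.

THEOREM 4.2. *The following are equivalent:*

(i) *The conical $(EHP)_f$ holds.*

(ii) *For each $p\in X^*$, the sets $\operatorname{epi}(F-p)^*$ and $\operatorname{epi}(f-p)^*+K$ have the same intersection with $\{0\}\times\mathbb R$.*

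(iii) *For all $p\in X^*$ and $\alpha\in\mathbb R$, one has $f-p\ge\alpha$ on $A$ if and only if $(p,-\alpha)\in\operatorname{epi}f^*+K$.*

*Each of them implies the stable Farkas rule.*

*Proof.* By (2.1), statement (iii) is (i) written elementwise. So is (ii), because (2.2) gives

$$
\begin{aligned}
(0,r)\in\operatorname{epi}(F-p)^*&\iff(p,r)\in\operatorname{epi}F^*,\\
(0,r)\in\operatorname{epi}(f-p)^*+K&\iff(p,r)\in\operatorname{epi}f^*+K.
\end{aligned}
$$

For the last assertion, let $(p,-\alpha)\in\operatorname{epi}f^*+K$. By (2.1), $p+\alpha$ is an affine minorant of $f$ plus a finite nonnegative combination of affine minorants of $\delta_C$ and of the $f_t$. If $\lambda_t$ is the total weight attached to the index $t$, then $p+\alpha\le F_\lambda$. Since $F_\lambda\le F$ for every $\lambda\in\Lambda$, we obtain

$$\operatorname{epi}f^*+K\subseteq\bigcup_{\lambda\in\Lambda}\operatorname{epi}F_\lambda^*\subseteq\operatorname{epi}F^*.$$

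Thus (i) forces (3.2), and Theorem 4.1 applies. $\square$

**5. Strong Lagrangian dualities for varying objectives.** We now fix the constraints and recover [7, Theorem 5.4]. The idea is that a multiplier which certifies a bound for an affine minorant of $h$ certifies the same bound for $h$. For a continuous $h$, the minorant comes from the classical sandwich argument behind Fenchel duality.

We use the separation theorem in the following form [10, Theorem 3.4(a)]. If $U,V$ are disjoint nonempty convex subsets of a real topological vector space and $U$ is open, then there are a continuous linear functional $\ell$ and a real $\beta$ with $\ell>\beta$ on $U$ and $\ell\le\beta$ on $V$.

THEOREM 5.1. *Let $C$ and all $f_t$ be convex, and let $A\ne\emptyset$. The following are equivalent:*

(i) *The conical $(WEHP)_0$ holds.*

(ii) *The strong Lagrangian duality holds for every proper convex $h$ such that $\operatorname{dom}h\cap A\neq\emptyset$ and*

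$$\operatorname{epi}(h+\delta_A)^*=\operatorname{epi}h^*+\operatorname{epi}\delta_A^*.\tag{5.1}$$

(iii) *The strong Lagrangian duality holds for every proper convex $h$ that is finite and continuous at some point of $A$.*

(iv) *The strong Lagrangian duality holds for every $p\in X^*$.*

*Proof.* Theorem 4.1 with $f=0$ gives (i)$\iff$(iv). Each of (ii) and (iii) implies (iv), since $h=p$ is continuous and makes both sides of (5.1) equal to $(p,0)+\operatorname{epi}\delta_A^*$.

Assume (iv), and let $h$ be as in (ii) or (iii). By Theorem 4.1 it suffices to prove the Farkas rule for $h$. The implication $\Leftarrow$ in (3.3) holds because $f_t\le0$ on $A\subseteq C$. So suppose that $h\ge\alpha$ on $A$, with $\alpha\in\mathbb R$. We claim that there are $q\in X^*$ and $\beta\in\mathbb R$ with

$$h\ge q+\beta\ \text{ on }X,\qquad q+\beta\ge\alpha\ \text{ on }A.\tag{5.2}$$

Granting this, the Farkas rule for $q$, which holds by (iv) and Theorem 4.1, yields $\lambda\in\Lambda$ such that

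$$h+\sum_{t\in T}\lambda_tf_t\ \ge\ q+\beta+\sum_{t\in T}\lambda_tf_t\ \ge\ \alpha\quad\text{on }C,$$

as required. It remains to prove the claim.

If (5.1) holds, then $(0,-\alpha)\in\operatorname{epi}(h+\delta_A)^*$ is the sum of some $(q,-\beta)\in\operatorname{epi}h^*$ and $(-q,\beta-\alpha)\in\operatorname{epi}\delta_A^*$. By (2.1), these two memberships are (5.2).

If $h$ is finite and continuous at $x_0\in A$, then the open convex set $U:=\operatorname{int}\operatorname{epi}h$ contains $(x_0,h(x_0)+1)$. It misses the convex set $A\times\{\alpha\}$, because $(x,r)\in U$ implies $r>h(x)$. Separation gives $q\in X^*$ and $s,\beta\in\mathbb R$ such that

$$sr-\langle q,x\rangle>\beta\ge s\alpha-\langle q,y\rangle\qquad\text{for all }(x,r)\in U,\ y\in A.$$

Taking $x=y=x_0$ and $r=h(x_0)+1>\alpha$ shows that $s>0$, so we may rescale to $s=1$. The right inequality is then the second half of (5.2). The left inequality gives the first half, since the convex set $\operatorname{epi}h$ lies in the closure of its nonempty interior $U$. $\square$

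**6. Applications to conic programming.** Let $S$ be a closed convex cone in a locally convex space $Y$, and let $g:X\to Y\cup\{+\infty\}$. Consider

$$
\begin{aligned}&\text{Minimize}&&f(x),\\&\text{s. t.}&&x\in A:=\{x\in C:g(x)\in-S\}.\end{aligned}
\tag{6.1}
$$

The multipliers now range over $S^\oplus:=\{\lambda\in Y^*:\lambda\ge0\text{ on }S\}$. Put $(\lambda g)(x):=\langle\lambda,g(x)\rangle$ if $g(x)\in Y$, and $(\lambda g)(x):=+\infty$ otherwise. For (6.1), we read (3.1)–(3.4) with $\Lambda=S^\oplus$ and with $\lambda g$ in place of $\sum_t\lambda_tf_t$. Identity (3.2) is then the condition $C(f,A)$ of [7]. The next result contains [7, Theorems 6.6–6.8], and requires no reduction of (6.1) to (1.1).

THEOREM 6.1. (a) *If $\operatorname{dom}f\cap A\ne\emptyset$, then Theorem 4.1 holds for (6.1). In particular, the stable Farkas rule, the strong stable Lagrangian duality and $C(f,A)$ are equivalent.*

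(b) *If $A$ is nonempty and convex, then statements (i)–(iv) of Theorem 5.1 are equivalent for (6.1). They are also equivalent to the strong Lagrangian duality for all continuous proper convex $h$ with $\operatorname{dom}h\cap A\ne\emptyset$.*

The set $A$ is convex whenever $C$ is convex and $g$ is $S$-convex, as is assumed in [7].

*Proof.* The proof of Theorem 4.1 uses only that $F$ is proper and that the family $(F_\lambda)$ is nonempty. This gives (a). The proof of Theorem 5.1 uses in addition only that $A$ is a convex subset of $C$ on which the multiplier terms are nonpositive. Since $\lambda g\le0$ on $A$ for $\lambda\in S^\oplus$, that proof applies as well. The last statement in (b) follows from statement (iii) of Theorem 5.1 and implies statement (iv). $\square$
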